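# A sharp tail threshold for the identifiability of interaction functions in the mean-field limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the coercivity condition of Li, Lu, Maggioni, Tang and Zhang for Brownian particles with interaction potential $r^{2\beta}$, $1/2<\beta\le1$, in any dimension. We work in the mean-field limit, with i.i.d. initial positions and hypothesis functions of polynomial growth. The condition holds on every time interval and for every initial law with a finite moment $\int e^{c|x|^\alpha}d\mu_0$ if and only if $\alpha\ge2\beta-1$. More precisely, the borderline is a Denjoy–Carleman condition on the tail of the force. Beyond it, we construct solutions whose Fourier transform vanishes on prescribed spheres throughout a prescribed time interval. For these initial laws, the error of any estimator has a lower bound that is independent of the number of particles.

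## 1 Introduction

The nonparametric learning of an interaction function from particle trajectories rests on a coercivity condition [4, 5]. Li, Lu, Maggioni, Tang and Zhang [1] showed that this condition is equivalent to identifiability when the number of particles is infinite. They verified it for linear systems with Gaussian initial laws, and for three particles at equilibrium with potentials led by $r^{2\beta}$. They also suggested that stationarity might be dispensable. We determine exactly which tail conditions can replace these assumptions on the initial law in the mean-field limit.

Fix $d\ge1$, $\theta>0$ and $\beta\in(1/2,1]$, and let
$$\phi(r)=\theta r^\gamma,\qquad \gamma=2\beta-1\in(0,1].$$
For $h:\mathbb R^+\to\mathbb R$ write $K_h(x)=h(|x|)x/|x|$, and put $k=K_\phi$. We consider the system
$$dX_i^t=-\frac1N\sum_{j\ne i}k(X_i^t-X_j^t)\,dt+dB_i^t,\qquad X^0_1,\dots,X_N^0\ \text{i.i.d. with law }\mu_0, \tag{1.1}$$
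in $\mathbb R^d$, and its mean-field limit
$$dX^t=-(k*\mu_t)(X^t)\,dt+dB^t,\qquad \mu_t=\mathrm{Law}(X^t). \tag{1.2}$$
For $N=\infty$, the $X_i$ denote independent copies of (1.2). Let $\bar\rho_T$ be the law of $|X_1^t-X_2^t|$ averaged over $t\in[0,T]$. For $3\le N\le\infty$, set
$$I_N(h)=\frac1T\int_0^T\mathbb E\big\langle K_h(X_1^t-X_2^t),K_h(X_1^t-X_3^t)\big\rangle\,dt .$$
In particular,
$$I_\infty(h)=\frac1T\int_0^T\!\!\int|K_h*\mu_t|^2\,d\mu_t\,dt. \tag{1.3}$$

**Definition 1.1 (Coercivity condition [1]).** For a finite-dimensional space $\mathcal H\subset L^2(\bar\rho_T)$, let
$$c^N_{\mathcal H,T}=\inf\{I_N(h):h\in\mathcal H,\ \|h\|_{L^2(\bar\rho_T)}=1\}.$$
The coercivity condition holds on a linear space if $c^N_{\mathcal H,T}>0$ for each of its finite-dimensional subspaces.

Our hypothesis space is the space $\mathcal P$ of Borel functions on $\mathbb R^+$ that are bounded by a polynomial, modulo null sets. Tails are measured as follows.

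**Definition 1.2 (Tail classes).** A *weight* is a nonzero concave Lipschitz function $w:\mathbb R^+\to\mathbb R^+$ such that $w(0)=0$ and $w(v)/v^\kappa$ is nondecreasing for some $\kappa>0$. The class $\mathcal M_w$ consists of the probability measures $\mu$ with
$$\int e^{c\,w(|x|^\gamma)}\mu(dx)<\infty\quad\text{for some }c>0.$$

Let $j(r)$ be the average of $e^{ir\omega_1}$ over $\omega\in S^{d-1}$, so that $j=\cos$ when $d=1$. For a finite set $\Lambda\subset(0,\infty)$, let $\mathcal H_\Lambda=\mathrm{span}\{j'(\lambda\,\cdot):\lambda\in\Lambda\}$. This is a space of bounded smooth functions of dimension $|\Lambda|$.

**Theorem 1.3.** *Consider the mean-field system (1.2), and let $w$ be a weight.*

*(a) Suppose that $\int_1^\infty w(v)v^{-2}dv=\infty$. Then the coercivity condition holds on $\mathcal P$ for every $\mu_0\in\mathcal M_w$ and every $T>0$.*

*(b) Suppose that $\int_1^\infty w(v)v^{-2}dv<\infty$. Then for every $T>0$ and every finite $\Lambda\subset(0,\infty)$ there is a radial probability density $\mu_0\in\mathcal M_w$ such that*
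$$\hat\mu_t(\xi)=0\qquad\text{for all }t\in[0,T]\text{ and }|\xi|\in\Lambda .$$
*For each $h\in\mathcal H_\Lambda$ we then have $I_\infty(h)=0$, and the same process solves (1.2) on $[0,T]$ with $\phi$ replaced by $\phi+h$.*

The weights $\min(v,v^a)$, $0<a\le1$, show that tails of order $e^{-c|x|^\alpha}$ guarantee coercivity exactly when $\alpha\ge2\beta-1$. The weights $v/\log^b(e^{b+1}+v)$, $b>0$, show that tails of order $\exp(-c|x|^{2\beta-1}/\log^b|x|)$ guarantee it exactly when $b\le1$.

Both parts have consequences for finitely many particles.

**Corollary 1.4.** *Consider the system (1.1).*

*(a) In the setting of Theorem 1.3(a), let $\mathcal H\subset\mathcal P$ be a finite-dimensional space of a.e. continuous functions. Then $c^N_{\mathcal H,T}\to c^\infty_{\mathcal H,T}>0$ as $N\to\infty$.*

*(b) Let $\mu_0$ be as in Theorem 1.3(b), and let $0\ne h\in\mathcal H_\Lambda$. There are $c,C>0$, independent of $N\ge3$ and $M\ge1$, such that $|I_N(h)|\le C/N$ and every estimator $\hat\phi$ based on $M$ independent trajectories of the whole system on $[0,T]$ satisfies*
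$$\max_{\varphi\in\{\phi,\ \phi+cM^{-1/2}h\}}\mathbb E_\varphi\|\hat\phi-\varphi\|^2_{L^2(\bar\rho_T)}\ge \frac1{CM}.$$

*(c) If $\beta=1$, then $I_N=I_\infty$ for every $N\ge3$. Thus the threshold is the same for each $N$.*

The exponent $2\beta-1$ has a simple origin. Coercivity can fail only if $\hat\mu_t$ has a zero that stays fixed in time. Mass at distance $r$ moves with speed about $r^{\gamma}$, so it contributes time frequencies of order $r^\gamma$ to $t\mapsto\hat\mu_t(\xi)$.

With light tails this function is quasi-analytic. A zero that persists for a short time then persists forever, which is impossible because the equilibrium has a positive Fourier transform. With heavier tails, distant mass supplies enough high time frequencies to cancel $\hat\mu_t(\xi)$ on a whole interval. The main difficulty is to make this cancellation exact, since the added mass changes the force field.

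The closest earlier result is due to Li and Lu [2]. For a class of potentials containing ours, they proved coercivity for every finite $N$ at equilibrium. They also treated non-stationary systems for large $T$, under a restriction on the hypothesis space. Lang and Lu [3] characterized the identifiable functions of a mean-field equation through a reproducing kernel Hilbert space that depends on the solution.

Other criteria use the initial law directly. Della Maestra and Hoffmann [6] test the Fisher information at time zero. Nickl, Pavliotis and Ray [7] and Amorino, Odeh and Shevchenko [8] rely on lower bounds for the Fourier coefficients of $\mu_0$. Theorem 1.3(a) needs no assumption on $\hat\mu_0$. It covers, for example, the uniform law on a ball, for which coercivity fails at time zero. Zeros of the Fourier transform of an invariant density are studied in [9]. For $\beta=1$, part (b) is the classical spectral-gap obstruction to deconvolution, combined with Ingham's construction [15]. We know of no earlier example of this kind for the nonlinear systems (1.2).

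Several tools are borrowed. Time analyticity in Lagrangian coordinates is well known for inviscid fluids [10, 11], and our complex deformation of pair differences is the one used in distortion analyticity [12]. We also use the time-rescaling argument of [13], the coupling argument for convex potentials [14], and Kuranishi's change of variables for oscillatory integrals.

We do not treat $\beta=1/2$ or hypothesis functions of superpolynomial growth. For nonlinear systems, we do not claim coercivity on all of $\mathcal P$ at a fixed finite $N$.

Section 2 relates coercivity to zeros of $\hat\mu_t$ and deduces Corollary 1.4. Section 3 proves Theorem 1.3(a), and Section 4 proves Theorem 1.3(b). The Appendix contains auxiliary results.

| Notation | Description |
|---|---|
| $\langle x\rangle$, $\hat\mu(\xi)$ | $(1+\lvert x\rvert^2)^{1/2}$, $\int e^{i\xi\cdot x}\mu(dx)$ |
| $W(x)$, $v_n$ | $w(\langle x\rangle^\gamma)$, $w^{-1}(n)$ |
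| $\Sigma$ | the sector $\{t\in\mathbb C:0<\lvert t\rvert<t_*,\ \lvert\arg t\rvert<\pi/4\}$ |
| $\lVert f\rVert_\psi$ | $\lVert e^\psi f\rVert_{L^2}$ |

A weight is increasing and subadditive. It satisfies $w(Cv)\le Cw(v)$ for $C\ge1$, and $cv^\kappa\le w(v)\le Cv$ for $v\ge1$. Moreover,
$$\sum_{n\ge1}\frac1{v_n}=\int_0^\infty\frac{\lfloor w(v)\rfloor}{v^2}\,dv. \tag{1.4}$$

## 2 The coercivity condition and zeros of the Fourier transform

### 2.1 The mean-field equation

The field $k$ is odd and globally $\gamma$-Hölder. Since $Dk(x)\ge\theta\gamma|x|^{\gamma-1}I$, it is also monotone:
$$\langle k(u)-k(v),u-v\rangle\ge\theta\gamma|u-v|^2(|v|+|u-v|)^{\gamma-1}. \tag{2.1}$$
Let $X,Y$ be square integrable solutions of (1.2) driven by the same Brownian motion, and let $(X',Y')$ be an independent copy of the pair. Then
$$\frac d{dt}\mathbb E|X-Y|^2=-\mathbb E\big\langle k(X-X')-k(Y-Y'),(X-X')-(Y-Y')\big\rangle\le0. \tag{2.2}$$
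This gives uniqueness. The same computation shows that the solutions for mollified $k$ form a Cauchy sequence, which gives existence.

We will also need uniqueness at the level of the PDE. The superposition principle [17, Theorem 2.5] concerns weakly continuous probability solutions of $\partial_t\mu=\frac12\Delta\mu-\nabla\cdot(b\mu)$ with $\iint|b|\,d\mu_t\,dt<\infty$. It states that each of them is the marginal flow of a weak solution of $dX=b\,dt+dB$. For $b=-k*\mu_t$ this SDE is pathwise unique by monotonicity, so its solution is strong. Hence every weakly continuous probability solution of
$$\partial_t\mu=\tfrac12\Delta\mu+\nabla\cdot(\mu\,k*\mu) \tag{2.3}$$
with locally bounded second moment is the marginal flow of (1.2).

**Lemma 2.1.** *Let $\mu_0\in\mathcal M_w$. For $t>0$, the law $\mu_t$ belongs to $\mathcal M_w$ and has an a.e. positive density. For $0<t_0<t_1$ there is $c>0$ such that $\sup_{t\in[t_0,t_1]}\|\mu_t\|_{cW}<\infty$.*

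*Proof.* On $[0,t_1]$ the drift $b_t=-k*\mu_t$ is continuous, with $|b_t(x)|\le C\langle x\rangle$ and $|b_t(x+z)-b_t(x)|\le C\langle z\rangle$. Gronwall's lemma and subadditivity give
$$W(X^t)\le C\big(W(X^0)+1+\sup_{s\le t_1}|B^s|\big).$$
Thus $\int e^{4cW}d\mu_t$ is bounded for small $c$.

Start the diffusion from $x$ at time $t-\delta$, and subtract a solution of $\dot x=b_s(x)$ with the same starting point. The difference $Z$ has drift at most $C\langle Z\rangle$, uniformly in $x$. By Girsanov's theorem its law is equivalent to Wiener measure. For small $\delta$, the density $D$ satisfies $\mathbb ED^3\le C$.

The density of $Z$ after time $\delta$ is the Gaussian density times $\mathbb E[D\mid B^\delta=z]$. It is therefore a.e. positive and bounded in $L^3$, uniformly in $x$. The same follows for $\mu_t$. Finally,
$$\int e^{2cW}\mu_t^2\le\Big(\int\mu_t^3\Big)^{1/2}\Big(\int e^{4cW}\mu_t\Big)^{1/2}.\qquad\blacksquare$$

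### 2.2 Persistent zeros

Define $Z_T=\{\xi\in\mathbb R^d:\hat\mu_t(\xi)=0\text{ for all }t\in[0,T]\}$.

**Proposition 2.2.** *Let $\mu_0\in\mathcal M_w$.*

*(i) If $h\in\mathcal P$ and $I_\infty(h)=0$, then the distribution $\widehat{K_h}$ is supported in $Z_T$. In particular, coercivity holds on $\mathcal P$ when $Z_T=\emptyset$.*

*(ii) If $Z_T\supset\{|\xi|\in\Lambda\}$, then $K_h*\mu_t=0$ for all $h\in\mathcal H_\Lambda$ and $t\in[0,T]$.*

*Proof.* (i) By (1.3) and Lemma 2.1, $K_h*\mu_t=0$ a.e. for almost every $t$. All moments of $\mu_t$ are finite, so $\hat\mu_t$ is smooth with bounded derivatives, and $\hat\mu_t\widehat{K_h}=0$. Thus $\hat\mu_t$ vanishes on the support of $\widehat{K_h}$ for almost every $t$. By continuity it does so for every $t\in[0,T]$.

(ii) For $h=j'(\lambda\,\cdot)$, the field $K_h=\lambda^{-1}\nabla[j(\lambda|x|)]$ is an average of plane waves with frequencies on the sphere $|\xi|=\lambda$. ∎

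### 2.3 Finitely many particles

*Proof of Corollary 1.4, given Theorem 1.3.* Let $\bar X_i$ solve (1.2) with the same initial value and noise as $X_i$. By monotonicity,
$$\frac d{dt}\sum_i|X_i-\bar X_i|^2\le2\sum_i\Big\langle X_i-\bar X_i,\ k*\mu_t(\bar X_i)-\frac1N\sum_{j\neq i}k(\bar X_i-\bar X_j)\Big\rangle .$$
The second entry of each inner product has second moment $O(1/N)$. Therefore
$$\sup_{t\le T}\mathbb E|X_i^t-\bar X_i^t|^2\le C/N. \tag{2.4}$$

(a) The drift grows at most linearly, so every moment of $X_i^t$ is bounded uniformly in $N$ and $t\le T$. By (2.4), Lemma 2.1 and uniform integrability, the Gram matrices of $I_N$ and of the norm on $\mathcal H$ converge. Their limits are positive definite.

(b) Put $\Xi^t=\frac1N\sum_{j\ne1}K_h(X_1^t-X_j^t)$. Given $\bar X_1^t$, the variables $K_h(\bar X_1^t-\bar X_j^t)$ are independent and bounded. They are centered by Proposition 2.2(ii). Since $K_h$ is Lipschitz, (2.4) gives $\mathbb E|\Xi^t|^2\le C/N$. The bound on $I_N(h)$ now follows from
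$$\frac1T\int_0^T\mathbb E|\Xi^t|^2dt=\frac{(N-1)(N-2)}{N^2}I_N(h)+\frac{N-1}{N^2}\|h\|^2_{L^2(\bar\rho_T)} .$$

By Girsanov's theorem, the relative entropy of the data under $\phi$ with respect to the data under $\phi+sh$ is
$$\tfrac12s^2MN\int_0^T\mathbb E|\Xi^t|^2dt\le CMs^2.$$
For $s=cM^{-1/2}$ with $c$ small, the total variation distance is at most $1/2$. The two-point argument then bounds the maximal risk below by a constant times $s^2\|h\|^2_{L^2(\bar\rho_T)}$. This norm is positive for each $N$ and has a positive limit.

(c) If $\gamma=1$, then $d(X_i-X_j)=-\theta(X_i-X_j)\,dt+d(B_i-B_j)$ for every $N\le\infty$. ∎

## 3 The case of light tails

We show that the solution is holomorphic in time when viewed in a frame that follows the drift. The frame will be used again in Section 4.

### 3.1 A moving frame

Write $k=k_0+k_1$, where $k_0(z)=\theta(1+z\cdot z)^{(\gamma-1)/2}z$. Suppose that $x\in\mathbb R^d$, $z\in\mathbb C^d$ and $|z-x|\le|x|/4$. Then $\mathrm{Re}\,(z\cdot z)\ge\frac7{16}|x|^2$. So $k_0$ is holomorphic near $z$, as is $k(z)=\theta(z\cdot z)^{(\gamma-1)/2}z$ when $x\neq 0$, and
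$$|D^nk_0(z)|\le C_n\langle x\rangle^{\gamma-n},\qquad|k_1(z)|\le C\langle x\rangle^{\gamma-1}. \tag{3.1}$$
This applies to $x=y-y'$ and $z=\Psi(y)-\Psi(y')$ whenever $|D\Psi-I|\le1/4$.

A *frame* is a family of $C^1$ maps $\Psi_t:\mathbb R^d\to\mathbb C^d$, $t\in\Sigma$, that commute with $O(d)$, are holomorphic in $t$, are real for real $t$, and satisfy $|D\Psi_t-I|\le1/4$. In particular $\Psi_t(0)=0$.

**Lemma 3.1.** *Let $\sigma_t$, $t\in\Sigma$, be $O(d)$-invariant complex measures, real for real $t$. Assume that $t\mapsto\langle y\rangle\sigma_t$ is bounded and holomorphic in total variation. Put*
$$\varepsilon=t_*\sup_{t,y}\int\langle y-y'\rangle^{\gamma-1}|\sigma_t|(dy').$$
*If $\varepsilon\le\varepsilon_0(d,\gamma,\theta)$, there is a unique frame with*
$$\Psi_t(y)=y-\int_0^t\!\!\int k_0\big(\Psi_s(y)-\Psi_s(y')\big)\,\sigma_s(dy')\,ds. \tag{3.2}$$
*It satisfies $|D\Psi_t-I|+|D^2\Psi_t|+|D^3\Psi_t|\le C\varepsilon$.*

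*Proof.* Frames form a complete metric space under $\sup|D\Psi-D\tilde\Psi|$. The $y$-derivative of the right side of (3.2) is $I-\int_0^tQ_sD\Psi_s\,ds$, where
$$Q_s(y)=\int Dk_0\big(\Psi_s(y)-\Psi_s(y')\big)\,\sigma_s(dy').$$
By (3.1), $t_*|Q_s|\le C\varepsilon$. For two frames, the integrands defining $Q_s$ differ by at most $C\langle y-y'\rangle^{\gamma-2}|y-y'|\sup|D\Psi-D\tilde\Psi|$. So the right side of (3.2) is a contraction for small $\varepsilon$.

The fixed point satisfies
$$\partial_tD\Psi_t=-Q_tD\Psi_t. \tag{3.3}$$
The matrix $Q_t$ has as many $y$-derivatives as $\Psi_t$. Differentiating (3.3) twice, and using (3.1) and Gronwall's lemma, gives the remaining bounds. ∎

Given such a frame and a bounded vector field $\varrho_t(y)$, holomorphic in $t$, consider
$$\partial_tf=\nabla\cdot(A\nabla f+af),\qquad A=\tfrac12(D\Psi^{\mathsf T}D\Psi)^{-1},\qquad a=-A\frac{\nabla\det D\Psi}{\det D\Psi}+(D\Psi)^{-1}\varrho. \tag{3.4}$$
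For small $\varepsilon$, Lemma A.4 provides its solution operator $S(t)$, $t\in\Sigma$.

For real $t$, test (3.4) against $\zeta\circ\Psi_t$ with $\zeta\in C_c^\infty$ and change variables. This shows that $\mu_t=(\Psi_t)_\#f_t$ solves
$$\partial_t\mu=\tfrac12\Delta\mu-\nabla\cdot(b\mu),\qquad b_t\circ\Psi_t=\partial_t\Psi_t-\varrho_t.$$
Hence $\mu_t$ solves (2.3) provided that
$$\varrho_t(y)=\partial_t\Psi_t(y)+\int k\big(\Psi_t(y)-\Psi_t(y')\big)f_t(y')\,dy'. \tag{3.5}$$

### 3.2 Quasi-analyticity in time

**Proposition 3.2.** *Let $w$ be any weight, $\mu_0\in\mathcal M_w$ and $\xi\in\mathbb R^d$. Then $t\mapsto\hat\mu_t(\xi)$ is smooth on $(0,\infty)$. On each compact subinterval there is $C$ with*
$$|\partial_t^n\hat\mu_t(\xi)|\le(Cv_n)^n,\qquad n\ge1.$$

*Proof.* Fix $0<t_0<t_1$. By Lemma 2.1 we may choose $\psi=cW$ such that $|\nabla\psi|\le1$ and $\|\mu_s\|_\psi\le C_0$ for all $s\in[t_0,t_1]$. Fix such an $s$.

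Apply Lemma 3.1 with $\sigma_t=\delta_0$ and small $t_*$. Then $\partial_t\Psi_t=-k_0(\Psi_t)$, so $|\partial_t\Psi_t(y)|\le C\langle y\rangle^\gamma$. Consider holomorphic families $(f_t)_{t\in\Sigma}$, real for real $t$, with $\sup_t\|f_t\|_\psi\le2C_0$. Put
$$\varrho^f_t(y)=\int\big[k\big(\Psi_t(y)-\Psi_t(y')\big)-k_0(\Psi_t(y))\big]f_t(y')\,dy' .$$
By (3.1), $k_1$ is bounded and $y'\mapsto k_0(\Psi_t(y)-\Psi_t(y'))$ is uniformly Lipschitz. So the bracket is at most $C\langle y'\rangle$, and $|\varrho_t^f|\le C\|f_t\|_\psi$.

Let $S^f$ be the solution operator of (3.4) with $\varrho=\varrho^f$. By Lemma A.4, the map $f\mapsto S^f(\cdot)\mu_s$ preserves this set of families and has Lipschitz constant at most $Ct_*^{1/2}$, once $t_*$ is small. The choice of $t_*$ does not depend on $s$.

For real $t$ the fixed point $f_t$ is a probability density, so (3.5) holds. By Section 2.1,
$$\hat\mu_{s+t}(\xi)=\int e^{i\xi\cdot\Psi_t(y)}f_t(y)\,dy,\qquad0<t<t_* .$$

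Let $t$ range over a compact subset of $(0,t_*)$ whose closed $2\delta$-neighborhood lies in $\Sigma$. Let $f^*(y)$ be the supremum of $|f_{t'}(y)|$ over its $\delta$-neighborhood. Cauchy's formula gives $\|f^*\|_\psi<\infty$, hence $e^{\psi/2}f^*\in L^1$.

Write $v=\langle y\rangle^\gamma$. On the circle $|t'-t|=\delta n/(n+v)$ we have $|\mathrm{Im}\,\Psi_{t'}(y)|\le Cn$. Cauchy's inequality therefore gives
$$\big|\partial_t^n\big(e^{i\xi\cdot\Psi_t(y)}f_t(y)\big)\big|\le C^n(n+v)^nf^*(y).$$
Now $n\le Cv_n$, and $w(v)\ge n(v/v_n)^\kappa$ for $v\ge v_n$. Consequently $(n+v)^ne^{-cw(v)/2}\le(Cv_n)^n$ for all $v$. Integrating in $y$ proves the bound locally in $(s,s+t_*)$. These intervals cover $(t_0,t_1]$. ∎

*Proof of Theorem 1.3(a).* Suppose that $\xi\in Z_T$. By (1.4), $\sum1/v_n=\infty$. Proposition 3.2 and Theorem A.1 then give $\hat\mu_t(\xi)=0$ for all $t>0$. This contradicts Proposition A.5. So $Z_T=\emptyset$, and Proposition 2.2(i) applies. ∎

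**Remark 3.3.** The proof never uses that $K_h$ is radial. Part (a) therefore also holds for the non-radial coercivity condition of [1, Section 3.3], for functions of polynomial growth.

**Remark 3.4.** For any weight and any $\mu_0\in\mathcal M_w$, Proposition A.5 gives $\bigcap_TZ_T=\emptyset$. The null spaces of $I_\infty$ decrease with $T$, so each finite-dimensional $\mathcal H\subset\mathcal P$ is coercive for large $T$. The initial law in part (b) must therefore depend on $T$.

## 4 Non-identifiable systems with heavier tails

Throughout this section $\int_1^\infty w(v)v^{-2}dv<\infty$, and $T$ and $\Lambda$ are fixed. By Proposition 2.2(ii), it suffices to construct a solution with the required zeros.

### 4.1 Linear systems

*Proof of Theorem 1.3(b) for $\gamma=1$.* Take $\chi_0$ from Lemma A.2 with $n=1$. Let $\mu_0$ be the rotational average of the density proportional to $\prod_i|\hat\chi_0(x_i)|^2$. Then $\mu_0\le Ce^{-2w(|x|)}$, and $\hat\mu_0$ is supported in $|\xi|\le2\delta\sqrt d$.

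The variable $X^t$ is the sum of $e^{-\theta t}X^0$ and an independent Gaussian vector. So $\hat\mu_t(\xi)=0$ for $t\le T$ and $|\xi|>2\delta\sqrt d\,e^{\theta T}$. It remains to take $\delta$ small. ∎

For $\gamma<1$ the dynamics mixes frequencies, and this argument is unavailable. We assume $\gamma<1$ from now on. We first solve a linear control problem in a prescribed force field, and then make the field self-consistent.

### 4.2 A widely spread cloud

Set $t_*=T+4$ and
$$J=[2,T+2],\qquad U=\{1<\mathrm{Re}\,t<T+3,\ |\mathrm{Im}\,t|<\tfrac12\},$$
so that $\overline U\subset\Sigma$. We will choose a small $\eta>0$ and then a large $L$. Put $\ell=L^{1-\gamma}$ and assume $\ell\ge1/\eta$. Constants $c,C$ are independent of $\eta$ and $L$, while $C_\eta$ may depend on $\eta$. Radial functions on $\mathbb R^d$ are identified with even functions on $\mathbb R$.

Let $m$ be the probability density proportional to $e^{-W(y/L)}$. Then $|\nabla m|\le Cm/L$, and
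$$\int\langle y-y'\rangle^{\gamma-1}m(y')\,dy'\asymp(L+|y|)^{\gamma-1}. \tag{4.1}$$
The lower bound comes from $|y'|\le L$. The upper bound follows by scaling, because $|z|^{\gamma-1}$ is locally integrable and $e^{-W}$ decays faster than every power.

Define
$$\|g\|_m=\sup_{z\in\mathbb R^d}m(z)^{-1}\|e^{-|\cdot-z|}g\|_{L^2}.$$
For large $L$, $|g|\le m$ implies $\|g\|_m\le C$. In the other direction,
$$\int_{|y-z|\le1}|g|\,dy\le C\|g\|_m\,m(z). \tag{4.2}$$

Let $\mathcal K$ be the set of holomorphic maps $f:\Sigma\to L^2(\mathbb R^d)$ that are radial in $y$, real for real $t$, and satisfy $\sup_t\|f_t-m\|_m\le\eta$. Fix $f\in\mathcal K$. All estimates below are uniform in $f$.

By (4.1) and (4.2), Lemma 3.1 applies to $\sigma_t=f_t\,dy$ with $\varepsilon\le C/\ell$. Let $\Psi$ be the resulting frame, and define $\varrho$ by (3.5). Then
$$\varrho_t(y)=\int k_1\big(\Psi_t(y)-\Psi_t(y')\big)f_t(y')\,dy'=O(1/\ell).$$
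So the coefficients in (3.4) satisfy $|A-\frac12I|+|a|\le C/\ell$. Lemma A.4, with $\psi=-|\cdot-z|$, shows that $S=S^f$ satisfies
$$\|S(t)g\|_m\le C\|g\|_m,\qquad\|S(t)g-e^{t\Delta/2}g\|_m\le C\ell^{-1}\|g\|_m,\qquad t\in\Sigma. \tag{4.3}$$

**Lemma 4.1.** *For $t\in\Sigma$ we have $\|S(t)m-m\|_m\le C/\ell$. Further, let $g(y)=e^{i\lambda|y|}b(|y|)$, where $|\lambda|\in\Lambda$, $b=0$ on $[0,\eta\ell]$ and $|b|+\ell|b'|\le m$. Then*
$$\|S(t)g-e^{-t\lambda^2/2}g\|_m\le C_\eta/\ell .$$

*Proof.* Let $z\neq0$ and $\omega=z/|z|$. We have $0\le|y|-|z|-\omega\cdot(y-z)\le|y-z|^2/(2|z|)$, and $b(|z|)=0$ unless $|z|\ge\eta\ell$. Hence
$$\big|g(y)-g(z)e^{i\lambda\omega\cdot(y-z)}\big|\le C_\eta\ell^{-1}m(z)e^{|y-z|}.$$
The modulus of the heat kernel has exponential moments bounded uniformly in $t\in\Sigma$. Integrating against the kernel gives $|e^{t\Delta/2}g-e^{-t\lambda^2/2}g|\le C_\eta m/\ell$. Similarly, $|e^{t\Delta/2}m-m|\le Cm/L$. Now use (4.3). ∎

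Write $\Psi_t(re_1)=R_t(r)e_1$, and let $V(r)=e_1\cdot(k_0*m)(re_1)$ for $r\in\mathbb R$. Both $R_t$ and $V$ are odd. For real $x$ we have $e_1\cdot Dk_0(x)e_1\asymp\langle x\rangle^{\gamma-1}$. Therefore
$$V'(r)\asymp(L+|r|)^{\gamma-1},\qquad|V''|\le CV'/L .$$
In particular, $V$ is an increasing bijection of $\mathbb R$ and $V'\le C/\ell$.

In the definition of $Q_t(re_1)$, replacing $\Psi_t$ by the identity costs $O(V'/\ell)$, by (3.1), (4.1) and (4.2). Replacing $f_t$ by $m$ then costs $O(\eta V')$. So (3.3) and Lemma 3.1 give
$$|\partial_t\partial_rR_t+V'|\le C\eta V',\qquad|\partial_rR_t-1|+|\partial_r^2R_t|\le C/\ell. \tag{4.4}$$

### 4.3 An inversion formula

By (4.4), the function $t\mapsto e^{-i\lambda R_t(r)}$ has frequency close to $\lambda V(r)$. We use these functions as a substitute for the Fourier basis.

Put $P(r)=m(r)(\ell+|r|)^{(d-1)/2}$. Let $\mathcal X$ be the Banach space of measurable functions $F(t,r)$ on $U\times\mathbb R$, holomorphic in $t$, for which
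$$\|F\|=\sup_{v\in\mathbb R}\int_{|V(r)-v|\le1}\frac{F^*(r)}{P(r)}V'(r)\,dr<\infty,\qquad F^*(r)=\sup_{t\in U}|F(t,r)|.$$
We will use two elementary bounds:
$$F^*\le P\ \Rightarrow\ \|F\|\le2,\qquad F^*\le P\,\mathbf 1_{[-s,s]}\ \Rightarrow\ \|F\|\le Cs/\ell. \tag{4.5}$$
For $\lambda\in\Lambda$ and real $t\in U$, set
$$\mathcal E_\lambda F(t)=\int_{\mathbb R}e^{-i\lambda R_t(r)}F(t,r)\,dr .$$
This function is smooth, because all moments of $F^*$ are finite.

With $x=|V(r)-V(r')|$, we claim that
$$\frac{P(r')V'(r)}{P(r)V'(r')}\le Ce^{Cw(x)}. \tag{4.6}$$
The derivative of $\langle r/L\rangle^\gamma$ is at most $CV'$ in modulus, so subadditivity gives $m(r')/m(r)\le e^{Cw(x)}$. Next, $x\ge c\,|(L+|r|)^\gamma-(L+|r'|)^\gamma|$, so $L+|r'|\le C(1+x)^{1/\gamma}(L+|r|)$. Finally,
$$|r'|-|r|\le Cx(L+|r'|)^{1-\gamma}\le C(1+x)^{1/\gamma}(\ell+|r|).$$
Thus the remaining factors in (4.6) are polynomially bounded in $x$, which proves the claim.

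The next lemma removes the time dependence of an amplitude, up to a small error in the same space.

**Lemma 4.2.** *Let $\eta$ be small and $\lambda\in\Lambda$. There are linear maps $F\mapsto b_F\in C^1(\mathbb R)$ and $F\mapsto F^\sharp\in\mathcal X$ on $\mathcal X$ such that*
$$\mathcal E_\lambda F=\mathcal E_\lambda\big(e^{i\lambda r}b_F+F^\sharp\big)\quad\text{on }J,$$
$$|b_F|+\ell|b_F'|\le C\|F\|P,\qquad\|F^\sharp\|\le C\eta\|F\| .$$

*Proof.* Let $u=\mathcal E_\lambda F$, and take $\chi$ from Lemma A.3 with $n$ large. By (4.4), that lemma applies to $\Theta(s)=\lambda(R_s(r)-R_s(r'))$ with $v=\lambda(V(r')-V(r))$. So, for $H$ holomorphic on $U$ with $|H|\le1$,
$$V'(r)\Big|\int\chi Hu\,e^{i\lambda R_s(r)}ds\Big|\le CV'(r)\int e^{-nw(\lambda|V(r)-V(r')|)}F^*(r')\,dr'\le C\|F\|P(r). \tag{4.7}$$
For the last step, use (4.6) and sum over unit intervals of $V(r')$. The required $n$ is independent of $\eta$ and $L$.

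Define
$$q(t,s,r)=-\frac{\partial_rR_t(r)-\partial_rR_s(r)}{t-s}.$$
This function is holomorphic on $U\times U$. Since $U$ is convex, (4.4) gives $|q-V'(r)|\le C\eta V'(r)$. We claim that for $t\in J$,
$$u(t)=\frac\lambda{2\pi}\int e^{-i\lambda R_t(r)}\Big[\int\chi(s)u(s)e^{i\lambda R_s(r)}q(t,s,r)\,ds\Big]dr. \tag{4.8}$$

The outer integral converges absolutely by (4.7). Truncate it to $|r|\le r_0$ and integrate in $r$ first. The integrand is an exact derivative and $R_t$ is odd, so the result is
$$\int\chi(s)u(s)\,\frac{\sin\big(\lambda(R_s(r_0)-R_t(r_0))\big)}{\pi(t-s)}\,ds .$$
Substitute $x=(R_s(r_0)-R_t(r_0))/V(r_0)$. By (4.4), $dx/ds=-1+O(\eta)$ on $U$, and Cauchy's inequality bounds the higher derivatives uniformly in $r_0$. The integral becomes
$$\int g_{r_0}(x)\frac{\sin(\lambda V(r_0)x)}{\pi x}\,dx.$$
Here $g_{r_0}(0)=u(t)$, and the $g_{r_0}$ have uniformly bounded supports and $C^2$ norms. Their Fourier transforms are thus $O(\langle\omega\rangle^{-2})$ uniformly. The integral tends to $u(t)$ as $r_0\to\infty$, which proves (4.8).

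Now split $q=V'+(q-V')$ and set
$$b_F(r)=\frac{\lambda V'(r)}{2\pi}\int\chi u\,e^{i\lambda(R_s(r)-r)}ds,\qquad F^\sharp(t,r)=\frac\lambda{2\pi}\int\chi u\,e^{i\lambda R_s(r)}\big(q(t,s,r)-V'(r)\big)ds .$$
The bounds follow from (4.7) and (4.5). For $b_F'$, also use $|V''|\le CV'/L$ and $|\partial_rR_s-1|\le C/\ell$. ∎

### 4.4 Cancelling the Fourier modes

For a radial holomorphic family $(g_t)_{t\in\Sigma}$ and real $t\in U$, let
$$\mathcal O_\lambda g(t)=\int_{\mathbb R^d}j\big(\lambda R_t(|y|)\big)g_t(y)\,dy .$$
This is the value of the Fourier transform of $(\Psi_t)_\#g_t$ on the sphere $|\xi|=\lambda$.

By Hankel's expansion [20, §10.17], $j(z)=j_+(z)e^{-iz}+j_-(z)e^{iz}$ for $\mathrm{Re}\,z>0$. The functions $j_\pm$ are holomorphic, and $j_\pm(z)=c_\pm z^{-(d-1)/2}(1+O(1/|z|))$ at infinity, with $c_\pm\ne0$. Define
$$G_\lambda(t,r)=|S^{d-1}|\,|r|^{d-1}\times\begin{cases}j_\pm(\lambda R_t(|r|)),&\pm r\ge1,\\[2pt] \frac12\,j(\lambda R_t(r))\,e^{i\lambda R_t(r)},&|r|<1.\end{cases}$$
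Then $|G_\lambda|\le C|r|^{d-1}\langle r\rangle^{-(d-1)/2}$. For $|r|\ge1$,
$$G_\lambda(t,r)=G^0_\lambda(r)\big(1+O(\ell^{-1}+|r|^{-1})\big), \tag{4.9}$$
where $G_\lambda^0$ is a nonzero constant multiple of $|r|^{(d-1)/2}$ on each half-line. Moreover,
$$\mathcal O_\lambda g=\mathcal E_\lambda(G_\lambda g),\qquad\|G_\lambda g\|\le C\sup_{t\in\Sigma}\|g_t\|_m. \tag{4.10}$$

To see the inequality, bound $\sup_{t\in U}|g_t(y)|$ by a Cauchy integral around $\overline U$. A shell of radius $r$ and unit width is covered by $C\langle r\rangle^{d-1}$ unit balls. So by (4.2), the integral of $(G_\lambda g)^*/P$ over any unit interval is at most $C\sup_t\|g_t\|_m$. Since $V'\le1$, and $V'$ changes by a bounded factor on unit intervals, (4.10) follows.

Waves with the wrong spatial frequency contribute little. Let $\lambda'\in\Lambda\cup(-\Lambda)\cup\{0\}$ with $\lambda'\ne\lambda$, and suppose $|b|+\ell^{1/2}|b'|\le P$. Integration by parts and (4.4) give
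$$\mathcal E_\lambda(e^{i\lambda'r}b)=\mathcal E_\lambda F,\qquad F=ie^{i\lambda'r}\,\partial_r\Big(\frac b{\lambda'-\lambda\,\partial_rR_t}\Big),\qquad\|F\|\le C\ell^{-1/2}. \tag{4.11}$$

Let $\mathcal N$ be the set of radial probability densities $\nu$ with $|\nu-m|\le\ell^{-1/4}m$.

**Proposition 4.3.** *Let $\eta$ be small and then $L$ large. For each $f\in\mathcal K$ there is $\nu\in\mathcal N$ such that $\mathcal O_\lambda(S\nu)=0$ on $J$ for all $\lambda\in\Lambda$.*

*Proof.* Fix a smooth $\zeta:\mathbb R\to[0,1]$ that equals $0$ on $[-1,1]$ and $1$ outside $[-2,2]$.

*Step 1: the background.* We show that
$$e^{t\lambda^2/2}\mathcal O_\lambda(Sm)=\mathcal E_\lambda F^0_\lambda\quad\text{for some }F^0_\lambda\text{ with }\|F^0_\lambda\|\le C\ell^{-1/2}.$$
By Lemma 4.1 and (4.10), replacing $Sm$ by $m$ changes the amplitude by $O(1/\ell)$ in $\mathcal X$. By (4.5) and (4.9), replacing $G_\lambda m$ by $\zeta(r/\sqrt\ell)\,G_\lambda^0m$ changes it by $O(\ell^{-1/2})$. Then (4.11) applies with $\lambda'=0$. Multiplication by $e^{t\lambda^2/2}$ is bounded on $\mathcal X$.

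*Step 2: the controls.* Give $\mathcal X^\Lambda$ the maximum norm. For $F=(F_\lambda)\in\mathcal X^\Lambda$, let $b_\lambda$ be the function that Lemma 4.2 assigns to $F_\lambda$. Put
$$\tilde b_\lambda(r)=\zeta\Big(\frac r{\eta\ell}\Big)\frac{b_\lambda(r)}{G^0_\lambda(r)},\qquad g_\lambda(r)=e^{i\lambda r}\tilde b_\lambda(r)+e^{-i\lambda r}\tilde b_\lambda(-r),\qquad g_F=\sum_{\lambda\in\Lambda}g_\lambda .$$
On $|r|\ge\eta\ell$ we have $P\le C_\eta|G_\lambda^0|\,m$. Hence $|\tilde b_\lambda|+\ell|\tilde b_\lambda'|\le C_\eta\|F\|m$.

We compute $e^{t\lambda^2/2}\mathcal O_\lambda(Sg_F)$ by five successive replacements. Each changes the amplitude by a term that is linear in $F$, with the indicated norm in $\mathcal X$.

1. Replace $Sg_F$ by $\sum_{\lambda'\in\Lambda}e^{-t\lambda'^2/2}g_{\lambda'}$. The error is at most $C_\eta\ell^{-1}\|F\|$, by Lemma 4.1 and (4.10).
2. Replace $G_\lambda$ by $G_\lambda^0$. The error is at most $C_\eta\ell^{-1}\|F\|$, by (4.9).
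3. Apply (4.11) to every wave other than $e^{i\lambda r}\tilde b_\lambda$. These contribute at most $C_\eta\ell^{-1/2}\|F\|$. The remaining amplitude is $\zeta(r/\eta\ell)\,e^{i\lambda r}b_\lambda$.
4. Remove the cutoff. The error is at most $C\eta\|F\|$, by (4.5).
5. Replace $e^{i\lambda r}b_\lambda$ by $F_\lambda$, for $t\in J$. The error is at most $C\eta\|F\|$, by Lemma 4.2.

Thus there is a linear operator $\mathcal D$ on $\mathcal X^\Lambda$ with
$$e^{t\lambda^2/2}\mathcal O_\lambda(Sg_F)=\mathcal E_\lambda\big((F+\mathcal DF)_\lambda\big)\ \text{ on }J,\qquad\|\mathcal D\|\le C\eta+C_\eta\ell^{-1/2}.$$

*Step 3: exact cancellation.* Choose $\eta$ and then $L$ so that $\|\mathcal D\|\le1/2$. Let $F=-(I+\mathcal D)^{-1}F^0$. Then $\mathcal O_\lambda(S(m+g_F))=0$ on $J$ for every $\lambda\in\Lambda$, and $|g_F|\le C_\eta\ell^{-1/2}m$.

For real $t$, both $S(t)$ and $\mathcal O_\lambda$ commute with complex conjugation. So we may replace $g_F$ by its real part. For large $L$, normalizing $m+\mathrm{Re}\,g_F$ gives an element of $\mathcal N$. ∎

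### 4.5 The self-consistent field

We use the Kakutani–Fan–Glicksberg theorem [18]. It states that a correspondence from a nonempty compact convex subset of a locally convex Hausdorff space to itself has a fixed point if it has a closed graph and nonempty convex values.

*Proof of Theorem 1.3(b) for $\gamma<1$.* Give $\mathcal K$ the topology of weak $L^2$ convergence at each $t\in\Sigma$. It is convex, and it is compact and metrizable by weak compactness and Montel's theorem. Define
$$\Gamma(f)=\big\{S^f\nu:\ \nu\in\mathcal N,\ \ \mathcal O^f_\lambda(S^f\nu)=0\text{ on }J\text{ for all }\lambda\in\Lambda\big\}.$$
This set is convex, and it is nonempty by Proposition 4.3. Its elements are radial, because (3.4) is invariant under $O(d)$. By (4.3) and Lemma 4.1,
$$\|S^f(t)\nu-m\|_m\le C\ell^{-1/4}\le\eta$$
for large $L$. So $\Gamma(f)\subset\mathcal K$.

To check that the graph is closed, let $f^n\to f$ and $S^{f^n}\nu^n\to g$, where $S^{f^n}\nu^n\in\Gamma(f^n)$. Along a subsequence, $\nu^n\to\nu\in\mathcal N$ weakly in $L^2$. By Lemma 3.1 and the Arzelà–Ascoli theorem, we may also assume that the frames converge locally uniformly, together with two $y$-derivatives.

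The tails of $f^n$ are uniformly negligible by (4.2). Hence the limiting frame solves (3.2) for $f$, and by uniqueness it is the frame of $f$. It follows that the coefficients in (3.4) converge pointwise and boundedly. The last assertion of Lemma A.4 gives $g=S^f\nu$. The constraints on $J$ pass to the limit, again by (4.2). Thus $g\in\Gamma(f)$.

There is therefore a fixed point $f=S^f\nu$. For real $t$, $f_t$ is a probability density by Lemma A.4, and (3.5) holds. So $(\Psi_t)_\#f_t$ is the law of the solution of (1.2) started from $\nu$. Its Fourier transform vanishes for $t\in J$ and $|\xi|\in\Lambda$.

Finally, $\nu\le2m$ and $W(y/L)\ge L^{-\gamma}w(|y|^\gamma)$, so $\nu\in\mathcal M_w$. Take for $\mu_0$ the law of this solution at time $2$. It is a radial density, and it belongs to $\mathcal M_w$ by Lemma 2.1. The solution started from $\mu_0$ has the required zeros on $[0,T]$. ∎

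## A Appendix

### A.1 Quasi-analytic classes and cutoff functions

**Theorem A.1 (Denjoy–Carleman [16, Theorem 1.3.8]).** *Let $(v_n)$ be positive and increasing, with $\sum1/v_n=\infty$. Suppose that a smooth function on an interval satisfies $|u^{(n)}|\le(Cv_n)^n$ for all $n\ge1$. If $u$ vanishes to infinite order at a point, then $u\equiv0$.*

In the next two lemmas, assume $\int_1^\infty w(v)v^{-2}dv<\infty$. Then $\sum1/v_i<\infty$ and $w(v)=o(v)$. The first lemma is Ingham's construction [15].

**Lemma A.2.** *For each integer $n\ge1$ and each $\delta>0$, there is a smooth probability density $\chi_0$ supported in $[-\delta,\delta]$ with $|\hat\chi_0(\omega)|\le Ce^{-nw(|\omega|)}$.*

*Proof.* For every $i\ge i_0$, take $n$ variables uniformly distributed on $[-e/v_i,e/v_i]$, all independent. Their total sum lies in $[-\delta,\delta]$ if $i_0$ is large. In its characteristic function, each factor with $v_i\le|\omega|$ has modulus at most $1/e$. There are at least $n(w(|\omega|)-i_0)$ such factors. ∎

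**Lemma A.3.** *Let $J$ and $U$ be as in Section 4.2. For each $n$ there is $\chi\in C_c^\infty(\frac32,T+\frac52)$, equal to $1$ on $J$, with the following property. Suppose that $H,\Theta$ are holomorphic on $U$, that $\Theta$ is real on the real axis, and that $|H|\le1$ and $|\Theta'-v|\le|v|/4$ on $U$ for some $v\in\mathbb R$. Then*
$$\Big|\int\chi He^{i\Theta}dt\Big|\le Ce^{-nw(|v|)},\qquad C=C(n,w,T).$$

*Proof.* Convolving an indicator function with the density from Lemma A.2 gives a cutoff $\chi$ with $|\hat\chi(\omega)|\le Ce^{-(4n+1)w(|\omega|)}$. The case $|v|\le1$ is trivial, and by conjugation we may assume $v\ge1$.

Let $J_1=[1.4,T+2.6]$ and $J_2=[1.2,T+2.8]$, and put
$$p(t)=\sqrt{v/2\pi}\int_{J_1}e^{-v(t-s)^2/2}ds .$$
This entire function satisfies $|p(t+is)|\le e^{vs^2/2}p(t)$ for real $t,s$. It equals $1-O(e^{-cv})$ on the support of $\chi$, and it is $O(e^{-cv})$ at the endpoints of $J_2$.

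For $|\omega|\le v/4$ and $0\le s\le1/4$, we have $\mathrm{Im}\,[\Theta(t+is)+\omega(t+is)]\ge vs/2$. Deforming $J_2$ into the other three sides of the rectangle of height $1/4$ above it gives
$$\int_{J_2}pHe^{i\Theta+i\omega t}dt=O(e^{-cv}).$$
For all other real $\omega$, this integral is $O(1)$. Inserting the Fourier representation of $\chi$, we obtain
$$\Big|\int\chi He^{i\Theta}dt\Big|\le Ce^{-cv}+C\int_{|\omega|>v/4}|\hat\chi|\,d\omega\le Ce^{-cv}+Ce^{-4nw(v/4)}\le Ce^{-nw(v)}.\qquad\blacksquare$$

### A.2 Parabolic equations in complex time

**Lemma A.4.** *Let $A$ and $a$ be measurable on $\Sigma\times\mathbb R^d$ and holomorphic in $t$, with $|A-\frac12I|\le\frac18$ and $|a|\le a_0$. Let $\psi$ be real with $|\nabla\psi|\le1$. Then $\partial_tf=\nabla\cdot(A\nabla f+af)$ has a solution operator $S(t)$ on $L^2(e^{2\psi})$. It is holomorphic in $t\in\Sigma$ and does not depend on $\psi$.*

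*If $\tilde S$ corresponds to a second such pair $(\tilde A,\tilde a)$, then in operator norm*
$$\|S(t)\|\le e^{C(1+a_0)^2|t|},\qquad\|S(t)-\tilde S(t)\|\le Ce^{C(1+a_0)^2|t|}\big(\|A-\tilde A\|_\infty+|t|^{1/2}\|a-\tilde a\|_\infty\big).$$
*If the coefficients are real for real $t$, then $S(t)$ preserves nonnegativity for real $t$. If $e^{-\psi}\in L^2$, it preserves the integral.*

*Finally, if such coefficients converge pointwise and the initial data converge weakly, then the solutions converge weakly at each $t$.*

*Proof.* For $t\in\Sigma$, consider on $0\le s\le1$ the problem
$$\partial_sg=t\,\nabla\cdot\big(A(st)\nabla g+a(st)g\big),\qquad g(0)=f_0 .$$
Since $\frac12\cos\frac\pi4-\frac18>\frac18$, the real part of its form in $L^2(e^{2\psi})$ is at least
$$|t|\Big(\tfrac18\|\nabla g\|_\psi^2-C(1+a_0)^2\|g\|_\psi^2\Big).$$
By Lions' theorem [19, Chapter 3], the map sending $g$ to its source term and initial value is an isomorphism
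$$L^2(0,1;H^1_\psi)\cap H^1(0,1;H^{-1}_\psi)\ \longrightarrow\ L^2(0,1;H^{-1}_\psi)\times L^2(e^{2\psi}),$$
where $H_\psi^{\pm1}$ are the weighted Sobolev spaces. This map depends holomorphically on $t$, and hence so does its inverse.

Set $S(t)f_0=g(1)$. Uniqueness gives $g(s)=S(st)f_0$. Uniqueness for the weight $\min(\psi,\tilde\psi)$ shows that $S$ does not depend on the weight.

The energy inequality gives the first bound, and also
$$|t|\int_0^1\|\nabla g\|_\psi^2\,ds\le Ce^{C(1+a_0)^2|t|}\|f_0\|_\psi^2.$$
The difference $g-\tilde g$ has zero initial value and source term $t\,\nabla\cdot((A-\tilde A)\nabla\tilde g+(a-\tilde a)\tilde g)$. A second use of the energy inequality gives the second bound.

Nonnegativity follows by testing with the negative part of $g$. Conservation of the integral follows by testing with cutoffs that tend to $1$. For the last assertion, the solutions are bounded in the space on the left above. Every weak limit solves the limiting problem, whose solution is unique. ∎

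### A.3 The stationary measure

**Proposition A.5.** *Equation (1.2) has a stationary law $\pi$ with finite second moment and $\hat\pi>0$ on $\mathbb R^d$. For every $\mu_0$ with finite second moment, there are $t_n\to\infty$ such that $|\hat\mu_{t_n}|\to\hat\pi$ pointwise.*

*Proof.* For $\gamma=1$, take $\pi$ to be the centered Gaussian law with covariance $I/(2\theta)$.

For $\gamma<1$, put $\Phi(x)=\theta|x|^{1+\gamma}/(1+\gamma)$. Let $\mathcal S$ be the set of symmetric probability measures $\nu$ with $\hat\nu\ge0$ and $\int|x|^2d\nu\le s_0^2$. It is convex and weakly compact. For $\nu\in\mathcal S$, put
$$E_\nu=2\big(\Phi*\nu-\Phi*\nu(0)\big),$$
and let $\mathcal T\nu$ be the probability density proportional to $e^{-E_\nu}$. We show that $\mathcal T$ maps $\mathcal S$ continuously into itself when $s_0$ is large.

By (2.1), symmetry and Jensen's inequality,
$$x\cdot\nabla E_\nu(x)\ge2\theta\gamma|x|^2(|x|+s_0)^{\gamma-1}.$$
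So $E_\nu(x)\ge\theta\gamma|x|^2(|x|+s_0)^{\gamma-1}$, and $\mathcal T$ is continuous by dominated convergence. Let $s^2$ be the second moment of $\mathcal T\nu$. Integration by parts against the field $x(|x|+s_0)^{1-\gamma}$ gives
$$2\theta\gamma s^2\le(d+1)(s+s_0)^{1-\gamma}.$$
Thus $s\le s_0$ if $s_0$ is large.

The identity $|x|^{1+\gamma}=c\int(1-\cos x\cdot\xi)|\xi|^{-d-1-\gamma}d\xi$ yields
$$E_\nu(x)=\int(1-\cos x\cdot\xi)\,\Pi(d\xi),\qquad\Pi(d\xi)=c'\,\hat\nu(\xi)|\xi|^{-d-1-\gamma}d\xi\ge0 .$$
So $e^{-E_\nu}$ is the characteristic function of an infinitely divisible law with Lévy measure $\Pi$. The density of that law is a positive multiple of $\widehat{\mathcal T\nu}$.

Near the origin, $\Pi$ dominates Lebesgue measure. The law is therefore the convolution of a compound Poisson law of full support with a second law. The characteristic function of the second law is at most $Ce^{-E_\nu}$, so that law has a bounded continuous density. Hence the density of the convolution is positive everywhere, that is, $\widehat{\mathcal T\nu}>0$.

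The Schauder–Tychonoff theorem now gives $\pi=\mathcal T\pi$. This density satisfies $\frac12\nabla\pi+\pi\,k*\pi=0$, so it is stationary.

For the last claim, let $\gamma\le1$ and apply (2.2) with $Y$ stationary. The right side is integrable over $t\in(0,\infty)$, so it tends to zero along some sequence $t_n\to\infty$. The law of $Y-Y'$ is constant in time. So (2.1) implies that $(X-X')-(Y-Y')\to0$ in probability along $t_n$. Taking characteristic functions gives $|\hat\mu_{t_n}|^2\to\hat\pi^2$. ∎
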